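# How Fast TRPO Converges: A Local-Curvature Perspective on Trust Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust Region Policy Optimization (TRPO), the ancestor of PPO and GRPO, sets its step along the natural gradient from a fixed Kullback–Leibler radius $\delta$. Known convergence rates replace this rule by other step sizes, and the iteration complexity of the rule itself has remained open. We determine it for tabular softmax policies with exact advantages. Our starting point is the view of Ge et al. (2026) that reward variance measures local curvature, so that dividing by a standard deviation gives an adaptive step. We prove that TRPO converges linearly for every radius $\delta\le1$, with a tight leading term of order $\sqrt{\log|\mathcal A|\log(1/\varepsilon)/\delta}$. When every state has initial probability at least $1/\kappa$, the worst-case number of iterations is

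$$\delta^{-1/2}+\kappa^{1/2}+\delta^{1/3}\kappa^{2/3},$$

up to logarithms and powers of the horizon. Thus TRPO, unlike natural policy gradient with a constant step, is not dimension-free, and a larger radius can make it slower. We further introduce Capped TRPO, a one-line modification that respects the same trust region and has no dependence on $\kappa$.

## 1 Introduction

Much of modern reinforcement learning rests on limiting how far the policy moves in one update. TRPO (Schulman et al., 2015) established this practice. It computes a natural gradient, scales it so that a quadratic model of the average Kullback–Leibler (KL) divergence equals a radius $\delta$, and backtracks until the true divergence is at most $\delta$. Its authors chose a constraint because a good penalty coefficient was hard to find.

The theory has mostly studied the penalty. In the tabular case, the penalized method is natural policy gradient (NPG) with a prescribed step size (Neu et al., 2017; Shani et al., 2020). A constant step gives an $O(1/T)$ rate that does not depend on the number of states (Agarwal et al., 2021). Steps designed to grow fast enough give linear rates (Xiao, 2022; Johnson et al., 2023).

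These results do not cover the steps that TRPO takes, which can rise and fall by large factors between iterations. For the constrained surrogate problem, asymptotic convergence is known (Kuba et al., 2022). To our knowledge, no global rate is known for the fixed-radius algorithm. We therefore ask:

<p align="center"><i>How many iterations does TRPO need, and when does the trust region help?</i></p>

Our answer builds on the analysis of GRPO by Ge et al. (2026). They observe that the reward variance of a prompt controls the local curvature of its objective. Normalizing by the standard deviation is then an adaptive step size, whose benefit depends on the standard deviations along the run. The same reading applies to TRPO: the curvature of the KL constraint is the variance of the advantage, and the trial step divides by its square root.

Ge et al. take bounds on the standard deviations as an assumption. We derive such bounds in any Markov decision process (MDP), by showing that the variance after an update is controlled by the improvement that the update achieved. An update therefore either makes progress or lengthens the next trial step.

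Our contributions are:

- **Curvature interpretation.** We bound the advantage variance by the realized improvement. The bound holds for every step size and has no distribution mismatch coefficient (Lemma 3.2).
- **When the trust region helps.** TRPO converges linearly for every $\delta\le1$, whereas a fixed penalty needs $\Omega(1/\varepsilon)$ iterations in the worst case. The leading term of our bound is tight (Theorems 3.1 and 4.1).
- **When it hurts.** We find the dependence on state coverage up to logarithms. With a uniform initial distribution and a constant horizon, TRPO can need $\Omega(\sqrt{|\mathcal S|})$ iterations to reach constant accuracy (Theorems 3.2 and 4.2).
- **A dimension-free variant.** Capping each step by a fraction of the sum of the earlier steps removes the coverage assumption (Theorem 3.3).

**Related works.** Appendix A discusses trust-region methods, rates for NPG and normalized policy gradients, and credits the techniques we borrow.

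## 2 Preliminaries and Problem Settings

**Notation.** The letters $c$ and $C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. For a function $f$ and a distribution $\mu$ on states, $f(\mu)=\mathbb E_\mu f$. Inequalities between functions hold pointwise.

### 2.1 Problem Setup

**MDP.** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$ with $|\mathcal A|\ge2$, rewards in $[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $\mu$. The horizon is $H=1/(1-\gamma)$. A policy $\pi$ has state transition matrix $P_\pi$, value functions $V^\pi$ and $Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, and visitation distribution
$$d^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\mu P_\pi^h.$$

For the iterate $\pi_t$ we write $P_t,V_t,Q_t,A_t,d_t$. These quantities are computed exactly, and $\pi_0$ is uniform. With $V^*$ the optimal value function, let
$$\Delta_t=V^*(\mu)-V_t(\mu),\qquad e_t=\|V^*-V_t\|_\infty,\qquad T_\varepsilon=\min\{t:\Delta_t\le\varepsilon\}.$$
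Throughout, $\varepsilon,\delta\in(0,1]$ and $L=\log(eH/\varepsilon)$.

**NPG.** Under the tabular softmax parametrization, a natural gradient step of size $\eta_t>0$ is
$$\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\exp\big(\eta_tA_t(s,a)\big).\tag{1}$$
We write $\tau_t=\sum_{j<t}\eta_j$.

### 2.2 TRPO

A step of size $\eta$ has average divergence $\mathbb E_{d_t}\mathrm{KL}(\pi_t\|\pi_{t+1})$ equal to
$$K_t(\eta)=\mathbb E_{s\sim d_t}\log\mathbb E_{a\sim\pi_t(\cdot\mid s)}e^{\eta A_t(s,a)}.$$
We have $K_t(0)=K_t'(0)=0$, and the curvature at zero is the advantage variance:
$$K_t''(0)=\sigma_t^2:=\mathbb E_{s\sim d_t,\,a\sim\pi_t(\cdot\mid s)}A_t(s,a)^2.$$
The practical algorithm of Schulman et al. (2015), with backtracking factor $1/2$, takes the following form. Appendix B gives the derivation.

> **Algorithm 1: TRPO**
>
> **Input:** radius $\delta$. For $t=0,1,\dots$:
> 1. Set $\eta_t\leftarrow\sqrt{2\delta}/\sigma_t$.
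> 2. While $K_t(\eta_t)>\delta$, set $\eta_t\leftarrow\eta_t/2$.
> 3. Update the policy by (1).

If $\sigma_t=0$, then $\Delta_t=0$ and the algorithm stops.

## 3 Theoretical Results

We first relate variance to curvature and to progress. We then bound $T_\varepsilon$ under a coverage assumption, and finally remove that assumption.

### 3.1 Local Curvature of the Trust Region

The variance bounds the curvature on a range of steps that widens as the policy improves.

**Lemma 3.1 (Local curvature).** *If $\eta\ge0$ and $\eta e_t\le1$, then $K_t(\eta)\le\eta^2\sigma_t^2$.*

The next lemma is the main tool of the paper.

**Lemma 3.2 (Variance requires progress).** *For every step size $\eta_t>0$ in (1),*
$$\sigma_{t+1}^2\le\frac6H\Big(\frac1{\eta_t}+e_t\Big)(\Delta_t-\Delta_{t+1}).$$

The variance on the left is measured under the new policy. Its visitation distribution is also the one in the performance difference identity, so the proof needs no change of measure. The proofs are in Appendices C.1 and C.2.

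### 3.2 State Coverage

An average constraint says little about a state that is rarely visited. The following standard assumption limits how rare a state can be.

**Assumption 1 (Coverage).** $\mu(s)\ge1/\kappa$ for all $s\in\mathcal S$.

For uniform $\mu$, we have $\kappa=|\mathcal S|$.

The line search may shorten a step even when the variance is tiny, because a good action of small probability is about to take over. This event also implies progress, unless the next steps are shorter still.

**Lemma 3.3 (Backtracking implies progress).** *Suppose Assumption 1 holds, $K_t(2\eta_t)>\delta$, and $\eta_{t+1}+\eta_{t+2}\ge\eta_t$. Then*
$$\delta\le4\Big(2+\log\kappa+\sum_{j=t}^{t+2}\eta_je_j\Big)\sum_{j=t}^{t+2}\eta_j(\Delta_j-\Delta_{t+3}).$$

The proof is in Appendix C.3.

### 3.3 Convergence Result under the Coverage Assumption

We now state the two upper bounds for TRPO. Their proofs are in Appendix D.

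**Theorem 3.1 (Linear convergence of TRPO).** *Under Assumption 1, Algorithm 1 satisfies*
$$T_\varepsilon\lesssim\sqrt{\frac{L\log|\mathcal A|}{\delta}}+H\kappa\log|\mathcal A|+H^3\kappa^2L.$$

At the price of more logarithms, the dependence on $\kappa$ can be made sharp. Here $\widetilde O$ hides factors polynomial in $L$, $\log\kappa$ and $\log|\mathcal A|$.

**Theorem 3.2 (Iteration complexity of TRPO).** *Under Assumption 1, Algorithm 1 satisfies*
$$T_\varepsilon\le C\sqrt{\frac{L\log|\mathcal A|}{\delta}}+\widetilde O\big(H^2+H\kappa^{1/2}+H^2\delta^{1/3}\kappa^{2/3}\big).$$

**Remark.** No fixed step $\eta$ has such a guarantee. Take one state, $\gamma=0$, and two actions with rewards $0$ and $4\varepsilon\le1$. Then $\Delta_t=4\varepsilon/(1+e^{4\varepsilon\eta t})$, so $T_\varepsilon\ge\log3/(4\eta\varepsilon)$. The trust region thus improves the worst-case dependence on accuracy exponentially. Note also that the leading term as $\delta\to0$ is independent of $\kappa$ and involves the horizon only through $L$.

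### 3.4 Removing the Coverage Assumption

The dependence on $\kappa$ comes from steps that are long compared with the total of the steps before them. Such a step can commit many states to value estimates that are about to change. The following variant forbids it.

> **Algorithm 2: Capped TRPO**
>
> Run Algorithm 1 with line 1 replaced by
> $$\eta_t\leftarrow\min\Big\{\frac{\sqrt{2\delta}}{\sigma_t},\ \frac{1+\tau_t}{2H}\Big\}.$$

**Theorem 3.3 (Convergence without coverage).** *For every finite MDP and every $\mu$, Algorithm 2 satisfies*
$$T_\varepsilon\lesssim\sqrt{\frac{L\log|\mathcal A|}{\delta}}+HL\log|\mathcal A|.$$

The proof is in Appendix D.4.

**Remark.** Up to the factor $\log|\mathcal A|$, the second term is the usual bound for policy iteration. The cost of staying inside the trust region is therefore additive, and Theorem 4.1 shows that it is unavoidable.

## 4 Worst-Case Studies

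We test the bounds on explicit instances. The proofs are in Appendix E.

### 4.1 Dependence on the Radius and the Accuracy

**Theorem 4.1.** *There is an absolute constant $\delta_0>0$ with the following property. For all integers $m\ge2$ and $n\ge1$, there is a one-state MDP with $\gamma=1/2$ and $|\mathcal A|=m^n$ such that, for $\varepsilon=1/(21m)$, every sequence of steps (1) with $K_t(\eta_t)\le\delta\le\delta_0$ has*
$$T_\varepsilon\ge c\sqrt{L\log|\mathcal A|/\delta}.$$

This applies to both algorithms, and to any other line search along the natural gradient that respects the constraint.

### 4.2 Dependence on Coverage

**Theorem 4.2.** *Let $\varepsilon_0=2^{-16}$. For all $\kappa\ge1$ and $\delta\in(0,1]$, there is an MDP satisfying Assumption 1, with $\gamma=1/2$ and $|\mathcal A|\le\kappa^2+3$, on which Algorithm 1 has*
$$T_{\varepsilon_0}\ge c\big(\delta^{-1/2}+\kappa^{1/2}+\delta^{1/3}\kappa^{2/3}\big).$$

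In the instances behind the last two terms, many states choose between a safe reward and a move to a rarely visited hub. The initial variance is tiny, so the first step is very long. That step solves the hub, but it also commits the other states to their safe rewards. They then switch back a few at a time, and each switch keeps the step short.

**Corollary 4.1.** *Over the class of MDPs in Theorem 4.2, the worst-case value of $T_{\varepsilon_0}$ for TRPO is $\delta^{-1/2}+\kappa^{1/2}+\delta^{1/3}\kappa^{2/3}$, up to factors polynomial in $\log(2\kappa)$. For Capped TRPO it is $O\big(\sqrt{\log(2\kappa)/\delta}+\log(2\kappa)\big)$.*

This follows by combining Theorems 3.2, 3.3 and 4.2.

## 5 Conclusion

A fixed trust region normalizes the advantage by its standard deviation, and this normalization adapts the step to local curvature. It gives linear convergence without a step-size schedule. It also permits sudden long steps, whose worst-case cost is polynomial in the coverage constant. Limiting the growth of the steps keeps the linear rate and removes this cost.

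**Limitation.** We treat tabular softmax policies with exact advantages, and report no experiments. We analyze the line-search algorithm, which differs from exact maximization of the constrained surrogate. We do not claim that the logarithms or the powers of $H$ in Theorem 3.2 are optimal. Theorem 4.1 covers the range $\log|\mathcal A|\gtrsim L$, and the instance for the term $\delta^{1/3}\kappa^{2/3}$ is tuned to $\delta$.

## A Related Work

**Trust-region methods.** Schulman et al. (2015) prove monotone improvement for a method with a maximum-KL penalty, and introduce Algorithm 1 as a practical approximation to it. Neu et al. (2017) and Shani et al. (2020) prove global convergence for penalized forms. Kuba et al. (2022) prove asymptotic convergence for a family that includes exact maximization of the constrained surrogate. The normalized step is also common in implementations of NPG (Rajeswaran et al., 2017).

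**Rates for NPG.** NPG is due to Kakade (2001). Agarwal et al. (2021) give the dimension-free rate for constant steps, and Barua and Khodadadian (2026) treat finite horizons. Liu et al. (2024) obtain linear rates for constant steps with instance-dependent constants. Linear rates that do not depend on reward gaps are known for exact line search on the true objective (Bhandari and Russo, 2021), for geometric steps (Xiao, 2022), and for sufficiently large adaptive steps (Khodadadian et al., 2021; Johnson et al., 2023). These rules do not enforce a given KL radius.

**Normalized policy gradients.** Mei et al. (2021) use non-uniform smoothness to accelerate the ordinary softmax gradient by normalizing it. Ge et al. (2026) identify reward variance as the local curvature behind GRPO. They bound convergence to stationarity, for one-step problems with binary rewards, in terms of the average standard deviation. Lemma 3.1 plays the role of their local smoothness lemma. They do not consider multi-step MDPs or KL constraints.

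**Techniques.** The potential in Lemma D.1 comes from Even-Dar et al. (2009) and Agarwal et al. (2021). The second half of the proof of Lemma 3.2 is a law of total variance, as used by Azar et al. (2013). The square root in our leading term parallels the length of the adaptive cooling schedules of Štefankovič et al. (2009).

## B Update Rule of TRPO

At the current logits, the surrogate $\mathbb E_{d_t}\langle\pi,A_t\rangle$ has gradient $d_t(s)\pi_t(a\mid s)A_t(s,a)$. The Fisher matrix $F$ has one block $d_t(s)(\operatorname{diag}(\pi_t)-\pi_t\pi_t^\top)$ for each state. The natural gradient is therefore $x=A_t$, up to a constant in each state, and $x^\top Fx=\sigma_t^2$. The trial step $\sqrt{2\delta/x^\top Fx}$ of TRPO is line 1 of Algorithm 1.

We use the following standard identities, valid for every policy $\pi$ and function $f$:
$$\langle\pi,A_t\rangle=(I-\gamma P_\pi)(V^\pi-V_t),\qquad \mathbb E_{d^\pi}\big[(I-\gamma P_\pi)f\big]=f(\mu)/H.\tag{2}$$
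Define the functions of the state
$$k_t=\mathrm{KL}(\pi_t\|\pi_{t+1}),\qquad g_t=\langle\pi_{t+1},A_t\rangle.$$
The update (1) gives
$$\log\frac{\pi_{t+1}}{\pi_t}=\eta_tA_t-k_t,\qquad \eta_tg_t=k_t+\mathrm{KL}(\pi_{t+1}\|\pi_t).\tag{3}$$
Thus $g_t\ge0$, so the test for surrogate improvement in TRPO's line search always passes. By (2), $V_{t+1}-V_t=(I-\gamma P_{t+1})^{-1}g_t$, and hence
$$0\le k_t\le\eta_tg_t\le\eta_t(V_{t+1}-V_t).\tag{4}$$
In particular, $V_t$ and $Q_t$ are nondecreasing in $t$. Also $A_t\le V^*-V_t\le e_t$.

Finally, every $\pi_t$ has full support. If $\sigma_t=0$, then $A_t$ vanishes on the support of every visitation distribution, and (2) gives $\Delta_t=0$.

## C Analysis of the Local Curvature

### C.1 Proof of Lemma 3.1

We have $\eta A_t\le1$, and $e^x\le1+x+x^2$ for $x\le1$. The advantage has mean zero in each state, so $\log\mathbb E_{\pi_t}e^{\eta A_t}\le\eta^2\mathbb E_{\pi_t}A_t^2$. Averaging over $d_t$ proves the lemma. ∎

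### C.2 Proof of Lemma 3.2

Let $D=V_{t+1}-V_t$, so that $0\le D\le e_t$. Fix a state, and take variances over $a\sim\pi_{t+1}$. Then
$$\operatorname{Var}(Q_{t+1})\le2\operatorname{Var}(Q_t)+2\operatorname{Var}(Q_{t+1}-Q_t).$$

For the first term, let $\rho=\pi_{t+1}/\pi_t$. By (3), $\log\rho\le\eta_te_t$. Every $\rho>0$ satisfies
$$\rho\log^2\rho\le\big(1+\max\{0,\log\rho\}\big)(\rho-1)\log\rho.$$
This follows from $\rho\log(1/\rho)\le1-\rho$ when $\rho\le1$, and from $\log\rho\le\rho-1$ when $\rho\ge1$. Using (3) twice,
$$\eta_t^2\operatorname{Var}(Q_t)\le\mathbb E_{\pi_t}[\rho\log^2\rho]\le(1+\eta_te_t)\,\mathbb E_{\pi_t}[(\rho-1)\log\rho]=(1+\eta_te_t)\eta_tg_t.$$

For the second term, $Q_{t+1}-Q_t$ is $\gamma$ times the expected value of $D$ at the next state. Moreover, $\gamma P_{t+1}D=D-g_t$ by (2). Jensen's inequality gives
$$\operatorname{Var}(Q_{t+1}-Q_t)\le\gamma P_{t+1}(D^2)-(D-g_t)^2\le-(I-\gamma P_{t+1})(D^2)+2e_tg_t.$$
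By (2), the first term on the right has nonpositive mean under $d_{t+1}$. Therefore
$$\sigma_{t+1}^2\le2\Big(\frac1{\eta_t}+3e_t\Big)\mathbb E_{d_{t+1}}g_t.$$
Again by (2), $\mathbb E_{d_{t+1}}g_t=(\Delta_t-\Delta_{t+1})/H$. ∎

### C.3 Proof of Lemma 3.3

Primes denote quantities at time $t+3$, and sums over $j$ run from $t$ to $t+2$. Let
$$\ell=\sum_j\eta_j,\qquad y=\sum_j\eta_je_j,\qquad W=\sum_j\eta_j(V'-V_j).$$
Then $\ell\ge2\eta_t$ and $0\le W\le y$. We must show that $\delta\le4(2+\log\kappa+y)W(\mu)$.

**Step 1: $W$ is large under $d_t$.** By (3), (4) and monotonicity,
$$\log\frac{\pi'}{\pi_t}\ge\sum_j\eta_j(Q_j-V_{j+1})\ge\ell\big(A_t-(V'-V_t)\big).$$
Since $\pi'$ sums to one, $\mathbb E_{\pi_t}e^{\ell A_t}\le e^{\ell(V'-V_t)}$. Jensen's inequality then gives
$$\log\mathbb E_{\pi_t}e^{2\eta_tA_t}\le2\eta_t(V'-V_t)\le2W.$$
Hence $\delta<K_t(2\eta_t)\le2\mathbb E_{d_t}W$.

**Step 2: $W$ is small under $d'$.** By (2) and (3),
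$$(I-\gamma P')W=\sum_j\eta_j\langle\pi',A_j\rangle\ge\mathrm{KL}(\pi'\|\pi_t)\ge0.\tag{5}$$
Thus $(\gamma P')^hW\le W$ for all $h$. Assumption 1 also gives $W\le\kappa W(\mu)$. Splitting the sum at $h=\lceil H\log\kappa\rceil$, we obtain
$$\mathbb E_{d'}W\le(1-\gamma)\sum_{h\ge0}\min\{1,\kappa\gamma^h\}\,W(\mu)\le(2+\log\kappa)W(\mu).$$

**Step 3: change of measure.** Run a policy from $\mu$, stopping with probability $1-\gamma$ before each action. The final state has law $d^\pi$. Data processing and the chain rule for KL divergence, followed by (5) and (2), give
$$\mathrm{KL}(d'\|d_t)\le H\,\mathbb E_{d'}\mathrm{KL}(\pi'\|\pi_t)\le W(\mu).$$
We apply the variational inequality $\mathbb E_{d'}f\le\mathrm{KL}(d'\|d_t)+\log\mathbb E_{d_t}e^f$ to $f=-W/y$. Since $e^{-u}\le1-u/2$ on $[0,1]$, it yields
$$\mathbb E_{d_t}W\le2\mathbb E_{d'}W+2yW(\mu).$$
Combining the three steps proves the lemma. ∎

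## D Convergence Analysis

Fix a finite $T$ with $1\le T\le T_\varepsilon$, so that $\Delta_t>\varepsilon$ for all $t<T$. It suffices to bound $T$. For $t<T$, define
$$w_t=\eta_t\Delta_t,\qquad y_t=\eta_te_t,\qquad q_t=1-\Delta_{t+1}/\Delta_t.$$
Set
$$B=\begin{cases}2H(\log|\mathcal A|+4H^2\delta\kappa L)&\text{for Algorithm 1 under Assumption 1},\\ H(2\log|\mathcal A|+1)&\text{for Algorithm 2}.\end{cases}$$
In both cases $B\ge H$. We also write $X=\sqrt{BL/(H\delta)}$.

### D.1 Auxiliary Lemmas

**Lemma D.1.** *We have $\sum_{t<T}w_t\le B$, $\ \sum_{t<T}y_t\le BL$, $\ \sum_{t<T}q_t\le L$, and $\tau_T\le B/\varepsilon$.*

*Proof.* Let $R=\sum_{t<T}\eta_t(V^*-V_t)$. Then
$$\varepsilon\tau_T\le\sum_tw_t=R(\mu)\le\|R\|_\infty.$$
Let $\pi^*$ be a deterministic optimal policy. Summing (3) at its actions and using (2), we get
$$(I-\gamma P_{\pi^*})R\le\log|\mathcal A|+\sum_tk_t.$$
Therefore
$$\|R\|_\infty\le H\Big(\log|\mathcal A|+\max_s\sum_tk_t(s)\Big).\tag{6}$$
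Fix a state $s$, and let $x_t=V^*(s)-V_t(s)$. By (4), $k_t(s)\le\eta_t(x_t-x_{t+1})$.

*Algorithm 1.* Call $t$ fast if $x_t-x_{t+1}>(x_t+\varepsilon)/(4H)$. Each fast step multiplies $x_t+\varepsilon$ by at most $1-1/(4H)$. So there are at most $4H\log(1+H/\varepsilon)\le4HL$ fast steps. For each of them, the trust region gives $k_t(s)\le\delta/d_t(s)\le\delta H\kappa$. The other steps contribute at most $(R(s)+\varepsilon\tau_T)/(4H)$ in total. Hence
$$\sum_tk_t(s)\le4H^2\delta\kappa L+\frac{\|R\|_\infty}{2H}.$$

*Algorithm 2.* The cap and an exchange of sums give
$$\sum_tk_t(s)\le\frac1{2H}\sum_t(1+\tau_t)(x_t-x_{t+1})\le\frac1{2H}\Big(x_0+\sum_{j<T}\eta_jx_{j+1}\Big)\le\frac12+\frac{\|R\|_\infty}{2H}.$$

In both cases, (6) yields $\|R\|_\infty\le B$. This proves the bounds on $\sum w_t$ and $\tau_T$.

By monotonicity, $\tau_{t+1}e_t\le\|R\|_\infty\le B$. Since also $e_t\le H$,
$$\sum_ty_t\le\int_0^{B/\varepsilon}\min\{H,B/u\}\,du=BL.$$
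Finally, $\sum_{t<T-1}q_t\le\log(\Delta_0/\Delta_{T-1})\le L-1$, and $q_{T-1}\le1$. ∎

We divide the steps into three types.

- A step of Algorithm 2 is *capped* if $\eta_t=(1+\tau_t)/(2H)$. Algorithm 1 has no capped steps.
- Any other step is *normalized* if $\eta_t^2\sigma_t^2\ge\delta/4$.
- The remaining steps are *cut*.

Let $N_{\rm cap}$ and $N_{\rm cut}$ count the capped and cut steps before time $T$. Define
$$\iota_t=\log\frac{\eta_{t+1}}{\eta_t}\quad(t\le T-2),\qquad \alpha_t=\frac{24w_tq_t}{H\delta}.$$

**Lemma D.2.** *The following statements hold.*

1. *If step $t+1$ is normalized, then $e^{2\iota_t}(1+y_t)\alpha_t\ge1$.*
2. *If step $t$ is cut, then $K_t(2\eta_t)>\delta$ and $y_t>1/2$. If step $t+1$ is cut, then $\iota_t\ge-\log(2y_t)$.*
3. *If step $t+1$ is capped, then $\iota_t\ge0$.*
4. *$\sum_t\iota_t\le2L+2X$ and $\sum_t\sqrt{\alpha_t}\le5X$.*

*Proof.* For part 1, Lemma 3.2 gives
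$$\frac\delta4\le\eta_{t+1}^2\sigma_{t+1}^2\le\frac6He^{2\iota_t}(1+y_t)w_tq_t.$$

For part 2, a cut step was halved at least once, so $K_t(2\eta_t)>\delta$. If $y_t\le1/2$, Lemma 3.1 would give $\delta<4\eta_t^2\sigma_t^2$, and the step would be normalized. If step $t+1$ is cut, it follows that $\eta_{t+1}>1/(2e_{t+1})\ge1/(2e_t)$.

Part 3 holds because the cap increases with $t$.

For part 4, note that $\sigma_0,e_0\le H$. Hence $\eta_0\ge\sqrt\delta/(2H)$, whatever the type of step $0$. Also $\eta_{T-1}\le B/\varepsilon$. Thus
$$\sum_t\iota_t\le\log\frac{2H^2}{\varepsilon}+\log\frac{B}{H\sqrt\delta}\le2L+2\log X.$$
The last bound in part 4 follows from Cauchy–Schwarz and Lemma D.1. ∎

### D.2 Proof of Theorem 3.1

We use $-\log u\ge1-u$. By parts 1 and 2 of Lemma D.2, whenever step $t+1$ is not capped,
$$\iota_t\ge1-\sqrt{\alpha_t}-2y_t.$$
Summing and applying parts 3 and 4 gives, for both algorithms,
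$$T\le1+N_{\rm cap}+2L+7X+2\sum_ty_t.\tag{7}$$
For Algorithm 1 we have $N_{\rm cap}=0$ and
$$X\lesssim\sqrt{L\log|\mathcal A|/\delta}+H\kappa^{1/2}L.\tag{8}$$
Assumption 1 gives $e_t\le\kappa\Delta_t$, so $\sum_ty_t\le\kappa B$. Substituting into (7) proves the theorem. ∎

### D.3 Proof of Theorem 3.2

Let $U=(B^2L^2/\delta)^{1/3}$ and $\Lambda=\log(2e\kappa BL)$. Both are at least $1$.

**Step 1: normalized steps.** Suppose step $t+1$ is normalized, and put $z=(1+y_t)\alpha_t$. Lemma D.2 gives $\iota_t\ge-\frac12\log z\ge\frac32(1-z^{1/3})$. Moreover,
$$z^{1/3}\le\alpha_t^{1/3}+(\alpha_ty_t)^{1/3}\le\tfrac13+\tfrac23\sqrt{\alpha_t}+(\alpha_ty_t)^{1/3}.$$
Hence $\iota_t\ge1-\sqrt{\alpha_t}-\frac32(\alpha_ty_t)^{1/3}$. Hölder's inequality and Lemma D.1 give $\sum_t(\alpha_ty_t)^{1/3}\le3U$.

If step $t+1$ is cut, then $\iota_t\ge-\log(2BL)\ge-\Lambda$. Summing over $t$, we obtain
$$T\lesssim L+X+U+\Lambda N_{\rm cut}.\tag{9}$$

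**Step 2: productive steps.** For $t\le T-3$, let $\bar w_t=w_t+w_{t+1}+w_{t+2}$, and define $\bar y_t$ and $\bar q_t$ in the same way. Call $t$ *productive* if
$$72\log(e\kappa)\,\bar w_t\bar y_t\bar q_t\ge\delta.$$
Taking cube roots and summing, Hölder's inequality and Lemma D.1 show that at most $C\Lambda U$ steps are productive.

**Step 3: cut steps.** Let $t\le T-3$ be cut and not productive. We claim that
$$\eta_{t+1}+\eta_{t+2}<\eta_t,\qquad\text{and step }t+1\text{ is cut}.\tag{10}$$

Suppose the inequality fails. Then Lemma 3.3 applies. For $t\le j\le t+2$ we have $\Delta_j-\Delta_{t+3}\le\Delta_j\bar q_t$. Since $\bar y_t>1/2$,
$$\delta\le4(2+\log\kappa+\bar y_t)\bar w_t\bar q_t\le20\log(e\kappa)\,\bar y_t\bar w_t\bar q_t.$$
So $t$ would be productive.

Next suppose that step $t+1$ is normalized. We now know that $\iota_t<0$, so Lemma D.2 gives $1\le(1+y_t)\alpha_t\le3y_t\alpha_t$. This says that $72w_ty_tq_t\ge H\delta$, and again $t$ would be productive. The claim follows.

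Because $e_t$ is nonincreasing, (10) implies $y_{t+1}+y_{t+2}<y_t$. If (10) holds at both $t$ and $t+1$, then also $y_{t+2}<y_{t+1}$, and therefore $y_{t+2}<y_t/2$. Cut steps satisfy $1/2<y_t\le BL$. Consequently, within $C\Lambda$ steps of any cut step we reach a productive step or one of the last two steps. Hence $N_{\rm cut}\lesssim\Lambda^2U$.

**Step 4: conclusion.** By (9), $T\lesssim L+X+\Lambda^3U$. The definition of $B$ gives
$$U\lesssim(HL\log|\mathcal A|)^{2/3}\delta^{-1/3}+H^2\delta^{1/3}\kappa^{2/3}L^{4/3}.$$
By Young's inequality,
$$\Lambda^3(HL\log|\mathcal A|)^{2/3}\delta^{-1/3}\le\sqrt{L\log|\mathcal A|/\delta}+\Lambda^9H^2L\log|\mathcal A|.$$
Finally, $\Lambda\lesssim L+\log\kappa+\log|\mathcal A|$. Together with (8), these bounds prove the theorem. ∎

### D.4 Proof of Theorem 3.3

Each capped step multiplies $1+\tau_t$ by $1+1/(2H)$. By Lemma D.1,
$$N_{\rm cap}\le3H\log(1+B/\varepsilon)\lesssim BL,\qquad \sum_ty_t\le BL.$$
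Now (7) gives $T\lesssim X+BL$. Since $B\lesssim H\log|\mathcal A|$, the theorem follows. ∎

## E Analysis of the Worst-Case Instances

### E.1 Proof of Theorem 4.1

Let $\mathcal A=\{0,\dots,m-1\}^n$, and give action $a$ the reward $1-\sum_ia_i/(nm)$. Under $\pi_t$, the coordinates of $a$ are independent. Each takes the value $j$ with probability proportional to $e^{-bj}$, where $b=\tau_t/(nm)$. Let $v(b)$ be the variance of one coordinate, and put $u=b+1/m$.

Suppose $b\le2$, and let $J=\min\{m,\lceil1/b\rceil+1\}$, with $J=m$ when $b=0$. Then $J\ge2$ and $J\ge1/u$. The probability of $0$ is at least $\max\{1/m,1-e^{-b}\}\ge1/J$. Since $b(J-1)\le3$, each of $0,\dots,J-1$ has probability at least $e^{-3}/J$.

The law of a coordinate is therefore a mixture that gives weight $e^{-3}$ to the uniform law on these $J$ points. It follows that
$$v(b)\ge e^{-3}\,\frac{J^2-1}{12}\ge\frac{c}{u^2},\qquad \Delta_t\ge\frac2m\cdot\frac{e^{-3}}2>\varepsilon.$$

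A step from $b$ to $b'$ has divergence $n\int_b^{b'}(b'-\beta)v(\beta)\,d\beta$. Put $u'=b'+1/m$. When $u\le1$, the divergence is at least $cn\min\{1,u'/u-1\}^2$. For $\delta_0$ small enough, the constraint thus forces
$$u'/u\le1+C\sqrt{\delta/n}.$$
Initially $u=1/m$, and accuracy $\varepsilon$ requires $u>1$. Hence $T_\varepsilon\ge c\sqrt{n/\delta}\,\log m$. This proves the theorem, because $\log|\mathcal A|=n\log m$ and $L\lesssim\log m$. ∎

### E.2 Auxiliary Facts on Hub Instances

A *hub instance* has $\gamma=1/2$, one special action, and $M$ identical default actions. It has three kinds of states.

- The *sink* is absorbing and pays $0$.
- At the *hub*, the special action pays $1$ and a default action pays $0$. Both lead to the sink.
- At a *leaf* with parameter $v\in[-1/2,1/2]$, the special action pays $1/2$ and leads to the hub. A default action pays $1/2+v$ and leads to the sink.

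Let $p_t$ be the probability of the special action at the hub. Its log-odds are $\tau_t-\log M$. For $t\ge1$, the log-odds of the special action at leaf $v$ are
$$\lambda_t(v)=\sum_{j<t}\eta_j\Big(\frac{p_j}2-v\Big)-\log M=\tau_t(x_t-v),$$
where
$$x_t=\frac1{\tau_t}\Big(\sum_{j<t}\frac{\eta_jp_j}2-\log M\Big).$$
Each leaf has $d_t(s)=\mu(s)/2$, and $d_0(\text{hub})\le\mu(\text{hub})/2+1/(4M)$. A leaf with $\lambda_t(v)\le0$ has value gap at least $(1/2-v)/2$.

Let $f(\lambda)=\log(1+e^\lambda)$. Moving the log-odds of a state from $\lambda$ to $\lambda'$ has divergence
$$\operatorname{kl}(\lambda,\lambda')=f(\lambda')-f(\lambda)-f'(\lambda)(\lambda'-\lambda)=\int_\lambda^{\lambda'}(\lambda'-b)f''(b)\,db.$$
Since $f''\ge c$ on $[0,3]$, the integral form gives:

- **(a)** If $\lambda\le0$ and $\lambda'\ge1$, then $\operatorname{kl}\ge c\lambda'$.
- **(b)** If $\lambda\in[0,1]$ and $\lambda'\ge\lambda+z$ with $z\in[0,2]$, then $\operatorname{kl}\ge cz^2$.

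We also have $0\le f(\lambda)\le e^\lambda$, $\ 0\le f'(\lambda)\le\min\{1,e^\lambda\}$, and $1-f'(\lambda)\le e^{-\lambda}$. The first form therefore gives:

- **(c)** Always $\operatorname{kl}\le|\lambda'-\lambda|$. If $\lambda'\ge\lambda$, then $\operatorname{kl}\le\min\{e^{\lambda'},(\lambda'-\lambda)e^{-\lambda}\}$. If $\lambda'\le\lambda$, then $\operatorname{kl}\le(\lambda-\lambda')e^\lambda$.

### E.3 Proof of Theorem 4.2: The First Two Terms

It suffices to give one instance for each of the three terms. The term $\delta^{-1/2}$ follows from Theorem 4.1 with $m=2$ and $n=1$. For $\delta>\delta_0$, it follows from $T_{\varepsilon_0}\ge1$ on that instance.

For the term $\kappa^{1/2}$, let $n=\lfloor\kappa\rfloor-2$. We may assume $\delta n\ge48$, since otherwise $\kappa^{1/2}\lesssim\delta^{-1/2}$. Take the hub instance with $M=n^2$, leaves $v_i=i/(2n)$ for $1\le i\le n$, and uniform $\mu$.

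**The first step is long.** At time $0$, every state has advantage variance at most $1/M$. The trial step is therefore at least $\sqrt{2\delta}\,n\ge\delta n$. The largest advantage is at most $1$ at the hub and at most $1/(2M)$ at a leaf. Hence $K_0(\eta)\le\eta/n$, and the line search rejects only steps larger than $\delta n$. Thus
$$\tau_t\ge\delta n/2\ge24\qquad\text{for all }t\ge1.$$
Also $x_1\le p_0/2\le1/8$.

**The threshold moves slowly.** Let $t\ge1$ and $x_t\le1/4$. We show that
$$\min\{x_{t+1},1/2\}\le\max\{x_t,1/8\}+C/\sqrt n.\tag{11}$$
Put $x^+=\max\{x_t,0\}$ and $u=\min\{x_{t+1},1/2\}-x^+$. We may assume $u\ge2/\sqrt n$.

*Case 1: $\tau_tu\ge2$.* At least $nu/2$ leaves lie in $[x^+,x^++u/2]$. They satisfy $\lambda_t\le0$ and $\lambda_{t+1}\ge\tau_tu/2\ge1$. By (a), $\delta\ge K_t(\eta_t)\ge c\tau_tu^2$.

*Case 2: $\tau_tu<2$ and $x_t\ge1/\tau_t$.* Here $\tau_t<\sqrt n$, so at least $n/\tau_t$ leaves lie in $[x_t-1/\tau_t,x_t]$. They satisfy $\lambda_t\in[0,1]$ and $\lambda_{t+1}\ge\lambda_t+\tau_tu$. By (b), again $\delta\ge c\tau_tu^2$.

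*Case 3: $\tau_tu<2$ and $x_t<1/\tau_t$.* Then $\min\{x_{t+1},1/2\}<3/\tau_t\le1/8$.

In the first two cases, $\tau_t\ge\delta n/2$ gives $u\le C/\sqrt n$. This proves (11).

It follows that $x_t\le1/4$ for $1\le t\le1+c\sqrt n$. During this time, each leaf in $[1/4,3/8]$ has value gap at least $1/16$. These leaves have total mass at least $1/5$, so $\Delta_t\ge1/80>\varepsilon_0$. ∎

### E.4 Proof of Theorem 4.2: The Third Term

Let $\eta=(\delta^2\kappa)^{1/3}$. Since $\delta^{1/3}\kappa^{2/3}=\sqrt{\eta\kappa}$, we may assume that $\eta$ exceeds a large absolute constant. Note that $\kappa\ge\eta^3$ and $\delta/\eta^2\ge1/\kappa$.

We prescribe a sequence of steps, and then choose $\mu$ so that TRPO takes exactly these steps. Set
$$N=\Big\lfloor\frac{\eta^2}{2^{13}\delta}\Big\rfloor,\qquad \eta_0=\frac{\delta\kappa}2,\qquad \eta_1=\dots=\eta_N=\eta.$$
Let $M$ be an odd integer in $[\kappa^2,\kappa^2+2]$. Under the prescribed steps, $p_t$ and $x_t$ depend neither on the leaves nor on $\mu$.

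**The states.** We have $\eta_0\ge\sqrt\kappa$. Hence $\log M\le\eta_0/4$, and $1-p_t\le Me^{-\eta_0}\le\kappa^{-3}$ for $t\ge1$.

Take leaves $j=1,\dots,N$ with parameters $v_j=x_j$. Since $N\eta\le\eta_0/2$ and $p_0\le1/4$, these lie in $[-1/4,1/4]$. For $t\ge1$ we then have $p_t/2-v_j\in[1/8,1]$. Because $\lambda_j(v_j)=0$, the log-odds $\lambda_t(v_j)$ have the sign of $t-j$, and
$$|\lambda_t(v_j)|\ge\eta|t-j|/8\qquad(1\le t\le N+1).\tag{12}$$
We add one further state, numbered $0$. Half of its actions pay $\eta/\eta_0\le1$, the others pay $0$, and all lead to the sink.

**The initial distribution.** For $0\le t,j\le N$, let $G_{tj}$ be the advantage variance at state $j$ at time $t$, under the prescribed steps. Then $G_{00}=\eta^2/(4\eta_0^2)$, and $G_{tt}\in[1/256,1/4]$ for $t\ge1$. Consequently
$$m_t:=\frac{4\delta}{\eta_t^2G_{tt}}\in\Big[\frac{16\delta}{\eta^2},\frac{1024\delta}{\eta^2}\Big],\qquad \sum_{t=0}^Nm_t\le\frac14.$$
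Give state $j$ a mass $\mu_j\in[0,m_j]$, give the hub mass $1/\kappa$, and give the sink the rest. Write
$$\sigma_t^2=\tfrac12\mu_tG_{tt}+O_t(\mu),$$
where $O_t\ge0$ collects the contributions of the other states and is continuous in $\mu$.

At time $0$, we have $O_0\le1/M\le\delta/\eta_0^2$. For $t\ge1$, we have $G_{t0}\le e^{-\eta}$, and (12) gives $G_{tj}\le e^{-\eta|t-j|/8}$ for $j\ge1$. Hence
$$O_t\le\frac{C\delta}{\eta^2}e^{-\eta/8}+\kappa^{-3}\le\frac{\delta}{\eta^2}.$$

The map $(\mu_t)_t\mapsto(m_t-2O_t(\mu)/G_{tt})_t$ therefore sends $\prod_t[0,m_t]$ into $\prod_t[m_t/2,m_t]$. By Brouwer's theorem it has a fixed point, which we take as $\mu$. Then
$$\sigma_t^2=2\delta/\eta_t^2\qquad(0\le t\le N),$$
so each prescribed step equals the trial step of TRPO. Also $\mu_j\ge8\delta/\eta^2\ge1/\kappa$, so Assumption 1 holds.

**No step is rejected.** We bound the divergence using (c) and (12).

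At time $0$, the hub contributes at most $\eta_0d_0(\text{hub})\le\delta/4+\delta/\kappa$. State $0$ has divergence at most $\eta$. Leaf $j$ has divergence at most $e^{-\eta(j-1)/8}+\eta_0/M$. Therefore
$$K_0(\eta_0)\le\delta/4+C\delta/\eta\le\delta.$$

At a time $1\le t\le N$, a leaf $j\le t$ has divergence at most $\eta e^{-\eta(t-j)/8}$. A leaf $j>t$ has divergence at most $e^{-\eta(j-t-1)/8}$. State $0$ has divergence at most $\eta$, and the hub at most $\eta\kappa^{-3}$. Therefore
$$K_t(\eta)\le C\delta/\eta\le\delta.$$
By induction, TRPO takes exactly the prescribed steps.

**The gap.** For $1\le t\le N/2$, each leaf $j\ge t$ has $\lambda_t(v_j)\le0$, and so has value gap at least $1/8$. These leaves have total mass at least $(N/2)\cdot8\delta/\eta^2\ge2^{-12}$. Thus $\Delta_t\ge2^{-15}>\varepsilon_0$, and
$$T_{\varepsilon_0}\ge N/2\ge c\,\delta^{1/3}\kappa^{2/3}.$$
This completes the proof of Theorem 4.2. ∎
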